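\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\St}{\mathbb S}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Sums of correlated log-normals: a sharp Thorin criterion and variance-sensitive lower tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a centered Gaussian vector with invertible covariance matrix. We prove that $\sum_j c_je^{\beta X_j}$ is a generalized gamma convolution for all $c_j\geq0$ and $\beta>0$ if and only if the coefficients in the regression of any coordinate of $X$ on any set of other coordinates add up to a number in $[0,2]$. Under this condition, the variance-sensitive bound for the Laplace transform extends to cumulants of every order, and the lower tail obeys a saddle-point formula with a dimension-free error bound. The proof rests on a sharp zero-free region for the Laplace transform of a log-normal vector, valid for every invertible covariance matrix.
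\end{abstract}

\section{Introduction}
Let $Z$ be a standard Gaussian vector. Paouris and Valettas \cite{PV} showed that a convex function $f(Z)$ has a Gaussian lower tail at the scale of its standard deviation. Dung \cite{Dung} replaced convexity by a third-order sign condition and obtained, also in a multi-dimensional form, the sharp estimate
\begin{equation}\label{dung}
\log E[e^{-\lambda f(Z)}]\leq -\lambda Ef(Z)+\frac{\lambda^2}{2}{\rm Var}f(Z),\qquad\lambda\geq0.
\end{equation}
Chen \cite{Chen} later proved (\ref{dung}) for all square integrable convex functions. An example singled out in \cite{Dung} is the sum of log-normal random variables
\begin{equation}\label{sum}
S=\sum_{j=1}^dc_je^{\beta X_j},\qquad c_1,\cdots,c_d\geq0,\quad\beta>0.
\end{equation}
Here and below, $X=(X_1,\cdots,X_d)$ is a centered Gaussian vector with \emph{invertible} covariance matrix $\Sigma$.

The inequality (\ref{dung}) gives the sign of one Taylor remainder of the log-Laplace transform. One may ask whether, for the sum (\ref{sum}), the derivatives of all orders have alternating signs. By Bernstein's theorem, this happens exactly when $S$ is infinitely divisible. For $d=1$ more is known. A random variable $Y\geq 0$ is a \emph{generalized gamma convolution} (GGC) if
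\begin{equation}\label{ggc}
E[e^{-\lambda Y}]=\exp\left(-b\lambda-\int_{(0,\infty)}\log(1+\lambda t)\,U(dt)\right),\qquad\lambda\geq0,
\end{equation}
for some $b\geq0$ and some positive measure $U$. Equivalently, $Y$ is a limit in law of finite sums of independent gamma variables. GGCs are infinitely divisible, self-decomposable and unimodal, and a limit in law of GGCs is a GGC; see \cite[Ch.~3]{B92}. Thorin \cite{Thorin} and Bondesson \cite{B15} proved the two parts of the following theorem.

\medskip
\noindent{\bf Theorem A.} {\it A log-normal random variable is a GGC. The product of two independent GGCs is a GGC.}
\medskip

Theorem A covers the sums (\ref{sum}) that can be built by adding and multiplying independent variables, such as sums along a Brownian path. Our aim is to determine all covariance matrices for which Thorin's theorem remains true. For $I\subset\{1,\cdots,d\}$, let $\Sigma_I=(\Sigma_{kl})_{k,l\in I}$ and $\Sigma_{jI}=(\Sigma_{jl})_{l\in I}$, and let $\one$ denote a column of ones. The number $\Sigma_{jI}\Sigma_I^{-1}\one$ is the sum of the coefficients in the linear regression of $X_j$ on $X_I=(X_l)_{l\in I}$.

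\begin{thm}\label{main}
The following statements are equivalent.

\noindent (a) For every non-empty $I\subset\{1,\cdots,d\}$ and every $j\notin I$,
\begin{equation}\label{cond}
0\leq\Sigma_{jI}\Sigma_I^{-1}\one\leq2.
\end{equation}

\noindent (b) The sum (\ref{sum}) is a GGC for all $c_1,\cdots,c_d\geq0$ and $\beta>0$.

\noindent (c) The sum $\sum_jY_je^{\beta X_j}$ is a GGC whenever $\beta>0$, the $Y_j$ are GGCs, and $Y_1,\cdots,Y_d,X$ are independent.

Moreover, if all the sums (\ref{sum}) are infinitely divisible, then the numbers in (\ref{cond}) belong to $[-1,3]$.
\end{thm}

We deduce Theorem \ref{main} from a multi-dimensional result that does not assume (\ref{cond}). For $y\in\R^d$, define the regression residuals and their maximum by
$$y_j^I:=y_j-\Sigma_{jI}\Sigma_I^{-1}y_I,\qquad \|y\|_\Sigma:=\max_{I,j}|y_j^I|,$$
with $y^\emptyset=y$. Note that $y_j^I=0$ for $j\in I$. The norm $\|\cdot\|_\Sigma$ dominates the maximum norm and does not change when $\Sigma$ is multiplied by a positive number. Condition (a) says that $\|\one\|_\Sigma=1$. For $\beta$ and $Y_1,\cdots,Y_d$ as in (c), consider the joint Laplace transform in logarithmic coordinates,
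$$L(x):=E\left[\exp\left(-\sum_{j=1}^dY_je^{x_j+\beta X_j}\right)\right],\qquad x\in\R^d.$$
It is the convolution of a bounded function with a Gaussian density, so it extends to an entire function on $\C^d$.

\begin{thm}\label{zero}
Let $y\in\R^d$.

\noindent (i) If $\|y\|_\Sigma<\pi$, then $\tau\mapsto|L(x+i\tau y)|$ is non-decreasing on $[0,1]$ for every $x\in\R^d$. In particular, $|L(x+iy)|\geq L(x)>0$.

\noindent (ii) If $\|y\|_\Sigma>\pi$ and $Y_1=\cdots=Y_d=1$, then $L(x+i\tau y)=0$ for some $\beta>0$, $x\in\R^d$ and $\tau\in(0,1)$.
\end{thm}

Under (\ref{cond}), the estimate (\ref{dung}) for $S$ becomes the case $n=2$ of a sequence of alternating bounds. We can also say how much is lost when Markov's inequality is used to pass from the Laplace transform to the lower tail.

\begin{cor}\label{tail}
Assume condition (a), and let $S$ be given by (\ref{sum}) with the $c_j$ not all zero. Let $\kappa_1,\kappa_2,\cdots$ be the cumulants of $S$. For all $n\geq1$ and $\lambda>0$,
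\begin{equation}\label{alt}
(-1)^n\left(\log E[e^{-\lambda S}]-\sum_{k=1}^n\frac{(-\lambda)^k}{k!}\kappa_k\right)\leq0.
\end{equation}
Let $x$ be the mean of $S$, and $v$ the variance of $\lambda S$, under the probability measure $dP_\lambda=e^{-\lambda S}dP/E[e^{-\lambda S}]$. Then
\begin{equation}\label{saddle}
P(S\leq x)=\frac{e^{\lambda x}E[e^{-\lambda S}]}{\sqrt{2\pi v}}\,(1+\varepsilon),\qquad|\varepsilon|\leq\frac{C}{\sqrt v},
\end{equation}
where $C$ is an absolute constant.
\end{cor}

Every $x\in(0,ES)$ arises in this way from exactly one $\lambda$. Since Theorem \ref{main} is independent of the dimension, it also passes to Kahane's Gaussian multiplicative chaos \cite{Kahane}.

\begin{cor}\label{gmc}
Let $K:(0,\infty)\to[0,\infty)$ be convex and non-increasing, and let $\nu$ be a finite measure on a compact interval. The total mass of the Gaussian multiplicative chaos with kernel $K(|s-t|)$ acting on $\nu$ is a GGC (possibly equal to zero).
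\end{cor}

The proofs are given in Section \ref{proofs}. We first add some remarks and examples.

\begin{rem}
Apart from Theorem A, the closest earlier work known to us is Bondesson's theory of multivariate hyperbolically completely monotone densities \cite{B92,Sj15}. It applies to log-normal vectors when $\Sigma^{-1}$ has non-positive off-diagonal entries and non-negative row sums, that is, when $X$ is a discrete Gaussian free field. We claim no novelty in that case. The examples below show that (\ref{cond}) is much less restrictive. For a single gamma variable $\Gamma$, Privault and Yang \cite{PY} proved that $a\Gamma+b\Gamma^2$ is a GGC when $a,b\geq0$. Powers of a single GGC are studied in \cite{Sj26,WY}.
\end{rem}

\begin{rem}
Saddle-point approximations for the lower tail of a sum of i.i.d.\ log-normals were obtained in \cite{AJR}. For a fixed correlated sum, the asymptotics as $x\to0$ were found in \cite{GT}. The new feature of (\ref{saddle}) is that, under condition (a), the constant does not depend on $d$, $\Sigma$, $\beta$, the weights or the level $x$.
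\end{rem}

\begin{rem}
Theorem \ref{main} concerns all weights and all $\beta$ at once, and does not decide whether an individual sum is a GGC when (a) fails. For infinite divisibility of all the sums, it shows that the interval $[0,2]$ is sufficient and the interval $[-1,3]$ is necessary. We do not know the exact condition for that weaker property.
\end{rem}

\begin{exam}
For $d=2$, condition (a) reads
$$0\leq{\rm Cov}(X_1,X_2)\leq2\min\{{\rm Var}X_1,{\rm Var}X_2\}.$$
For $X_1=Z_1$ and $X_2=4Z_1+Z_2$, some of the sums (\ref{sum}) are not even infinitely divisible, although all their partial derivatives in $Z$ are non-negative. Thus the sign condition of \cite{Dung} does not propagate to all orders by itself.
\end{exam}

\begin{exam}
Consider the one-factor model $X_j=a_jZ_0+\sigma_jZ_j$, where $Z_0,\cdots,Z_d$ are independent standard normal variables and $a_j,\sigma_j>0$. For $j\notin I$,
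$$\Sigma_{jI}\Sigma_I^{-1}\one=\frac{a_j\sum_{l\in I}a_l\sigma_l^{-2}}{1+\sum_{l\in I}a_l^2\sigma_l^{-2}}.$$
Hence (a) holds for all choices of the $\sigma_j$ if and only if $\max_j a_j\leq2\min_j a_j$.
\end{exam}

\begin{exam}\label{frost}
The vectors $\Sigma_I^{-1}\one$ are those that govern the tail of the minimal component in \cite[Remark 1.4]{Dung}. In potential theory they are the equilibrium measures. Suppose that $\Sigma$ has non-negative entries and satisfies \emph{Frostman's maximum principle}: for every non-zero $\mu\in\R_+^d$, the maximum of $\Sigma\mu$ is attained on the support of $\mu$. Then (a) holds, by the following classical argument.

Let $\mu$ minimize $\frac12\mu^\intercal\Sigma\mu-\one^\intercal\mu$ among the non-negative vectors supported in $I$. Then $\Sigma\mu\geq1$ on $I$, with equality on the support of $\mu$. The assumptions give $0\leq\Sigma\mu\leq1$ everywhere. So $\mu_I=\Sigma_I^{-1}\one$ and $\Sigma_{jI}\Sigma_I^{-1}\one=(\Sigma\mu)_j\in[0,1]$.

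The maximum principle holds for $\Sigma_{jl}=K(|t_j-t_l|)$ if $t_j\in\R$ and $K\geq0$ is convex and non-increasing on $[0,\infty)$. Indeed, $t\mapsto\sum_l\mu_lK(|t-t_l|)$ is convex between consecutive points of the support, and does not increase as $t$ moves away from their convex hull. Such matrices need not come from a free field: for $K(t)=(2-t)_+$ and $t_j=j$, $j=1,2,3$, we have $(\Sigma^{-1})_{13}>0$.
\end{exam}

\begin{exam}
Take $K(t)=\gamma^2\log_+(1/t)$ with $0<\gamma^2<2$. By Corollary \ref{gmc}, the mass of every compact set under the log-normal multifractal measure of Bacry and Muzy \cite{BM} is infinitely divisible, self-decomposable and unimodal. The mass of $[0,1]$ has the Selberg integral distribution; see \cite{Ost,RZ}.
\end{exam}

\section{Proofs}\label{proofs}
The proof of Theorem \ref{zero}(i) has two steps. When the Gaussian vector is small and the exponent is correspondingly large, the Laplace transform is governed by one complex saddle point and cannot vanish. A duplication identity then reduces the general case to this one.

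Throughout, we write
$$Q:=\Sigma^{-1},\qquad\St:=\{w\in\C:|\im w|<\pi\},\qquad\Omega:=\{z\in\C^d:\|\im z\|_\Sigma<\pi\}.$$
The set $\Omega$ is open, convex and contained in $\St^d$. Transposes involve no complex conjugation, and real parts of matrices are taken entrywise.

The first lemma is a known property of weighted least squares; see \cite{BT}.

\begin{lem}\label{cb}
Let $D$ be a diagonal matrix with entries $D_j\geq0$. If $\eta,y\in\R^d$ satisfy $\eta+\Sigma D\eta=y$, then $\max_j|\eta_j|\leq\|y\|_\Sigma$.
\end{lem}

\begin{proof}
Put $p_I:=\det\Sigma_I\prod_{l\in I}D_l\geq0$, with $p_\emptyset=1$. Then $\det(\Id+\Sigma D)=\sum_Ip_I>0$. If $\Sigma_{j\cdot}$ is the $j$-th row of $\Sigma$, we have $\eta_j=y_j-\Sigma_{j\cdot}D(\Id+\Sigma D)^{-1}y$. The Schur complement formula and multilinearity in the first $d$ columns give
$$\eta_j\sum_Ip_I=\det\begin{pmatrix}\Id+\Sigma D&y\\ \Sigma_{j\cdot}D&y_j\end{pmatrix}
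=\sum_I\det\begin{pmatrix}\Sigma_I&y_I\\ \Sigma_{jI}&y_j\end{pmatrix}\prod_{l\in I}D_l=\sum_Ip_I\,y_j^I.$$
Thus $\eta_j$ is a convex combination of the numbers $y_j^I$.
\end{proof}

Fix $r>0$. Let $\V$ be the set of all $V=(V_1,\cdots,V_d)$ such that each $V_j$ is holomorphic on $\St$, is real on $\R$, and satisfies
\begin{equation}\label{class}
\im w\cdot\im V_j'(w)\geq0,\qquad|V_j'(w)|\leq\frac{r}{\cos(\frac12\im w)},\qquad w\in\St.
\end{equation}
For $w\in\St^d$, let $V'(w)$ be the vector with entries $V_j'(w_j)$, and let $V''(w)$ be the diagonal matrix with entries $V_j''(w_j)$. We shall use the following consequences of (\ref{class}).
\begin{itemize}
\item We have $V_j''\geq0$ on $\R$.
\item The set $\{V':V\in\V\}$ is compact for locally uniform convergence, by Montel's theorem. For $b<\pi$, Cauchy's estimates bound $V_j''$ and $V_j'''$ on $\{|\im w|\leq b\}$, uniformly in $V$.
\item The set $\V$ is invariant under real translations of the arguments, and under the symmetrizations $V\mapsto V^s$, $s\in\R^d$, where
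$$V_j^s(w):=\tfrac12\big(V_j(s_j+w)+V_j(s_j-w)\big).$$
\end{itemize}
For $V\in\V$, $N\geq1$ and $z,w\in\St^d$, define
\begin{align*}
G_N^V(z)&:=E\left[\exp\left(-N\sum_{j=1}^dV_j\Big(z_j+\frac{X_j}{\sqrt N}\Big)\right)\right],\\
A_z(w)&:=\frac12(w-z)^\intercal Q(w-z)+\sum_{j=1}^dV_j(w_j).
\end{align*}
The $V_j$ grow at most linearly on closed substrips, so $G_N^V$ is holomorphic on $\St^d$. The next lemma describes the critical points of $A_z$.

\begin{lem}\label{crit}
Let $V\in\V$.

\noindent (i) For every $z\in\Omega$, the equation
\begin{equation}\label{eq}
w+\Sigma V'(w)=z
\end{equation}
has exactly one solution $w(z)\in\St^d$. It is holomorphic in $z$ and satisfies $\max_j|\im w_j(z)|\leq\|\im z\|_\Sigma$. The matrix $H(z):=Q+V''(w(z))$ is invertible.

\noindent (ii) For every $b<\pi$ there is $c>0$, depending only on $\Sigma,r,b$, such that $\re H(z)\geq c\,\Id$ in the sense of quadratic forms whenever $\|\im z\|_\Sigma\leq b$.

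\noindent (iii) Let $\Lambda(z):=A_z(w(z))$. If $\|y\|_\Sigma<\pi$, then $\tau\mapsto\re\Lambda(i\tau y)$ is non-increasing on $[0,1]$.
\end{lem}

\begin{proof}
(i) For $t\in[0,1]$, put $F_t(w):=w+t\Sigma V'(w)-z$. Suppose that $F_t(w)=0$, and let $\eta=\im w$. By (\ref{class}) and the fact that $V_j'$ is real on $\R$, we can write $\im V'(w)=D\eta$ with $D$ diagonal and non-negative. Taking imaginary parts gives
\begin{equation}\label{imag}
\eta+t\Sigma D\eta=\im z.
\end{equation}
By Lemma \ref{cb}, $\max_j|\eta_j|\leq\|\im z\|_\Sigma<\pi$. The second condition in (\ref{class}) now bounds $V'(w)$, and hence $w-z$. Thus the zeros of all the maps $F_t$ lie in one compact subset of $\St^d$. On a relatively compact open neighbourhood of this set, $F_1$ has the same Brouwer degree as $F_0$, namely $1$.

The zero set of $F_1$ is a compact analytic subset of $\St^d$, so it is finite. An isolated zero of a holomorphic map between open subsets of $\C^d$ has local degree at least $1$, with equality if and only if the Jacobian matrix is invertible there \cite[Ch.~5, \S2]{GH}. Therefore $F_1$ has exactly one zero, and its Jacobian matrix $\Sigma H(z)$ at this zero is invertible. By the implicit function theorem, $w(z)$ is holomorphic, with Jacobian matrix $H(z)^{-1}Q$.

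(ii) Write $w(z)=s+i\eta$ and $y=\im z$. Since the $V_j$ are real on $\R$,
$$(V^s)'(i\eta)=i\im V'(w(z)),\qquad (V^s)''(i\eta)=\re V''(w(z)).$$
So $i\eta$ solves (\ref{eq}) with $V^s$ and $iy$ in place of $V$ and $z$. Part (i), applied to $V^s$, shows that
\begin{equation}\label{reH}
\re H(z)=Q+(V^s)''(i\eta)
\end{equation}
is invertible. When $z$ is real, $w(z)$ is real and $H(z)\geq Q$. Since $\Omega$ is connected, the real symmetric matrix $\re H(z)$ is positive definite for every $z\in\Omega$ and every $V\in\V$.

To make this uniform, consider the triples $(\tilde V',\eta,y)$ such that
$$\tilde V\in\V,\qquad\max_j|\eta_j|\leq b,\qquad\|y\|_\Sigma\leq b,\qquad i\eta+\Sigma\tilde V'(i\eta)=iy.$$
They form a compact set. On this set the matrix $Q+\re\tilde V''(i\eta)$ is continuous and, as we have just seen, positive definite. Its smallest eigenvalue is therefore at least some $c>0$, and (\ref{reH}) gives the claim.

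(iii) Since $\nabla A_z$ vanishes at $w(z)$, we have $\nabla\Lambda(z)=Q(z-w(z))=V'(w(z))$. Take $z=i\tau y$ with $\tau>0$, and use (\ref{imag}) with $t=1$. We obtain
$$\frac{d}{d\tau}\re\Lambda(i\tau y)=-y^\intercal D\eta=-\frac1\tau\left(\eta^\intercal D\eta+(D\eta)^\intercal\Sigma(D\eta)\right)\leq0.$$
This proves (iii).
\end{proof}

\begin{lem}\label{lap}
For every $b<\pi$ there are constants $C_0$ and $N_0$, depending only on $\Sigma,r,b$, such that
$$C_0^{-1}\leq\big|e^{N\Lambda(z)}G_N^V(z)\big|\leq C_0$$
for all $V\in\V$, $N\geq N_0$ and $z\in\C^d$ with $\|\im z\|_\Sigma\leq b$.
\end{lem}

\begin{proof}
All constants in this proof depend only on $\Sigma,r,b$. Put $M(z):=H(z)^{-1}$. On the set $\{\|\im z\|_\Sigma\leq b\}$, the complex symmetric matrix $H$ is bounded and $\re H\geq c\,\Id$. Hence $\|M\|_{\rm op}\leq1/c$ and
$$\re M=M(\re H)M^*\geq c_1\Id.$$
The Jacobian matrix $MQ$ of $w(z)$ and the functions $V_j'''(w_j(z))$ are bounded. So $M$ is uniformly Lipschitz on the same set.

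Assume first that $z$ is real. Then
$$G_N^V(z)=\frac{N^{d/2}}{\sqrt{(2\pi)^d\det\Sigma}}\int_{\R^d}e^{-NA_z(w)}\,dw.$$
By (\ref{eq}), we have $\nabla A_z(w(z+\Sigma p))=p$. Thus $p\mapsto w(z+\Sigma p)$ is a diffeomorphism of $\R^d$ with Jacobian matrix $M(z+\Sigma p)$, and
$$A_z(w(z+\Sigma p))=\Lambda(z)+\int_0^1\tau\,p^\intercal M(z+\tau\Sigma p)\,p\,d\tau.$$
The substitution $w=w(z+\Sigma p/\sqrt N)$ gives
\begin{multline}\label{rep}
e^{N\Lambda(z)}G_N^V(z)=\frac{1}{\sqrt{(2\pi)^d\det\Sigma}}\int_{\R^d}\exp\left(-\int_0^1\tau\,p^\intercal M\Big(z+\frac{\tau\Sigma p}{\sqrt N}\Big)p\,d\tau\right)\\
\times\det M\Big(z+\frac{\Sigma p}{\sqrt N}\Big)\,dp.
\end{multline}
For complex $z$ with $\|\im z\|_\Sigma\leq b$, the integrand is bounded by $Ce^{-c_1|p|^2/2}$. As $b<\pi$ is arbitrary, both sides of (\ref{rep}) are holomorphic on $\Omega$. They agree on $\R^d$, and hence on $\Omega$.

Now replace both occurrences of $M(\cdot)$ in (\ref{rep}) by $M(z)$. This changes the integrand by at most $CN^{-1/2}(|p|+|p|^3)e^{-c_1|p|^2/2}$, and so it changes the right hand side by at most $C'N^{-1/2}$. The result is a Gaussian integral of modulus $|\det(\Sigma H(z))|^{-1/2}$. This number lies between two positive constants, and the lemma follows.
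\end{proof}

\begin{lem}\label{dup}
Let $V\in\V$, $N\geq1$ and $y\in(-\pi,\pi)^d$. Then $G_{2N}^{V^s}(iy)$ is real for every $s\in\R^d$. If $\xi$ has the law of $X/\sqrt{2N}$, then
\begin{equation}\label{double}
|G_N^V(iy)|^2=E\big[G_{2N}^{V^\xi}(iy)\big].
\end{equation}
\end{lem}

\begin{proof}
For every $V\in\V$ we have $\overline{G_N^V(iy)}=G_N^V(-iy)$. The functions $V_j^s$ are even and $X$ is symmetric, so $G_{2N}^{V^s}$ is even. This proves the first claim. Next, let $X'$ be an independent copy of $X$, and put
$$\xi:=\frac{X+X'}{2\sqrt N},\qquad\xi':=\frac{X-X'}{2\sqrt N}.$$
These vectors are independent, and each has the law of $X/\sqrt{2N}$. We have
$$G_N^V(iy)G_N^V(-iy)=E\left[\exp\left(-N\sum_{j=1}^d\Big(V_j(\xi_j+\xi_j'+iy_j)+V_j(\xi_j-\xi_j'-iy_j)\Big)\right)\right].$$
The exponent equals $-2N\sum_jV_j^\xi(iy_j+\xi_j')$. Integrating first over $\xi'$ gives (\ref{double}).
\end{proof}

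\begin{rem}
Passing to the sum and the difference of two independent copies is a classical device. It appears in Ginibre's correlation inequalities \cite{Gin}, in Lieb's work on Gaussian maximizers \cite{Lieb}, and in Bondesson's hyperbolic complete monotonicity \cite{B92}. Here we iterate it. Each step doubles $N$ and preserves $\V$ and $y$, so an asymptotic statement as $N\to\infty$ yields an exact statement at $N=1$.
\end{rem}

\noindent{\bf Proof of Theorem \ref{zero}(i).} Fix $y$ with $\|y\|_\Sigma<\pi$. Let $\mathcal P(N,R)$ be the statement
$$0<|G_N^V(i\tau y)|\leq R\,|G_N^V(iy)|\qquad\text{for all }V\in\V\text{ and }\tau\in[0,1].$$
By Lemma \ref{lap} and Lemma \ref{crit}(iii), $\mathcal P(N,C_0^2)$ holds for every $N\geq N_0$.

We claim that $\mathcal P(2N,R)$ implies $\mathcal P(N,\sqrt R)$. Let $V\in\V$ and $s\in\R^d$. The function $\tau\mapsto G_{2N}^{V^s}(i\tau y)$ is real, continuous, and positive at $\tau=0$. By $\mathcal P(2N,R)$ it has no zero in $[0,1]$, so it is positive there. Hence
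$$0<G_{2N}^{V^s}(i\tau y)\leq R\,G_{2N}^{V^s}(iy).$$
Averaging over $s$ and using (\ref{double}), we get $0<|G_N^V(i\tau y)|^2\leq R\,|G_N^V(iy)|^2$. This is the claim.

Starting from $N=2^n\geq N_0$, we obtain $\mathcal P(1,C_0^{2/2^n})$. Letting $n\to\infty$ gives $\mathcal P(1,1)$. We apply this to the real translates of $V$ and to the vectors $\tau'y$, $\tau'\in[0,1]$. It follows that
\begin{equation}\label{mono}
\tau\mapsto|G_1^V(x+i\tau y)|\ \text{ is non-decreasing on }[0,1]\ \text{ for all }V\in\V,\ x\in\R^d.
\end{equation}

We now turn to $L$. After replacing $\Sigma$ by $\beta^2\Sigma$, we may assume that $\beta=1$. Suppose first that each $Y_j$ is a finite sum of independent gamma variables. Then
$$V_j(w):=-\log E[\exp(-Y_je^w)]=\sum_ka_{jk}\log(1+t_{jk}e^w),\qquad w\in\R,$$
with $a_{jk},t_{jk}>0$, and the right hand side is holomorphic on $\St$. For $t>0$ and $w\in\St$,
$$\im\frac{te^w}{1+te^w}=\frac{t\im e^w}{|1+te^w|^2},\qquad|1+te^w|\geq(1+t|e^w|)\cos(\tfrac12\im w).$$
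Thus $V\in\V$ with $r=\max_j\sum_ka_{jk}$. The functions $L$ and $G_1^V$ agree on $\R^d$, hence on $\St^d$, and (\ref{mono}) is the desired conclusion.

In general, each $Y_j$ is a limit in law of such sums. For $z\in\C^d$,
\begin{equation}\label{entire}
L(z)=\frac{1}{\sqrt{(2\pi)^d\det\Sigma}}\int_{\R^d}e^{-\frac12(w-z)^\intercal Q(w-z)}\prod_{j=1}^dE[\exp(-Y_je^{w_j})]\,dw.
\end{equation}
By dominated convergence, the corresponding transforms converge to $L$ pointwise on $\C^d$. Monotonicity passes to the limit.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{zero}(ii).} Choose $I$ and $j\notin I$ such that $k:=y_j^I$ satisfies $|k|>\pi$, and put $\sigma^2:=\Sigma_{jj}-\Sigma_{jI}\Sigma_I^{-1}\Sigma_{jI}^\intercal>0$. Suppose that the conclusion fails. By conjugation symmetry, $L(x+\zeta y)\neq0$ for all $\beta>0$, all $x\in\R^d$, and all $\zeta$ in the strip $T:=\{|\im\zeta|<1\}$.

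Let $m\in(0,\infty)^d$ and $N\geq1$. Take $\beta=N^{-1/2}$ and $x_l=\log(Nm_l)+(\Sigma m)_l$. Write (\ref{entire}) for the covariance matrix $\Sigma/N$, and substitute $w_l=\log(Nm_l)+q_l$. We find that $L(x+\zeta y)$ is the product of the exponential of an affine function of $\zeta$ and
$$J_N(\zeta):=\frac{N^{d/2}}{\sqrt{(2\pi)^d\det\Sigma}}\int_{\R^d}\exp\left(-\frac N2(q-\zeta y)^\intercal Q(q-\zeta y)-N\sum_{l=1}^dm_l\phi(q_l)\right)dq,$$
where $\phi(t):=e^t-1-t\geq0$. So $J_N$ has no zero in $T$. It is positive on $\R$, and $|J_N|\leq\exp(\frac N2y^\intercal Qy)$ on $T$. Hence $-N^{-1}\log J_N$ is holomorphic on $T$, with real part at least $-\frac12y^\intercal Qy$. For real $\zeta$, Laplace's method shows that it converges to
$$u_m(\zeta):=\min_{q\in\R^d}\left\{\frac12(q-\zeta y)^\intercal Q(q-\zeta y)+\sum_{l=1}^dm_l\phi(q_l)\right\}.$$
A family of holomorphic functions on $T$ is locally bounded if it is bounded at one point and the real parts have a common lower bound. By Vitali's theorem, $u_m$ extends holomorphically to $T$, with real part at least $-\frac12y^\intercal Qy$.

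This bound does not depend on $m$. So the same argument applies to finite pointwise limits of the functions $u_m$ on $\R$. Fix $m_j=\sigma^{-2}$. Let first $m_l\downarrow0$ for $l\notin I\cup\{j\}$, and then $m_l\uparrow\infty$ for $l\in I$. The second limit imposes the constraint $q_I=0$. After minimizing over the coordinates outside $I\cup\{j\}$, we see that
$$u(\zeta):=\frac{\zeta^2}{2}\,y_I^\intercal\Sigma_I^{-1}y_I+\frac1{\sigma^2}\min_{t\in\R}\left\{\frac{(t-k\zeta)^2}{2}+\phi(t)\right\},\qquad\zeta\in\R,$$
extends holomorphically to $T$.

The minimizer satisfies $t+e^t=1+k\zeta$. Thus $e^t=W(e^{1+k\zeta})$, where $W$ is the principal branch of the Lambert function, and
$$u''(\zeta)=y_I^\intercal\Sigma_I^{-1}y_I+\frac{k^2}{\sigma^2}\,\frac{W(e^{1+k\zeta})}{1+W(e^{1+k\zeta})}.$$
The function $W$ is holomorphic on $\C\setminus(-\infty,-1/e]$ and tends to $-1$ at $-1/e$; see \cite{Lambert}. Hence the last formula remains valid for $|\im\zeta|<\pi/|k|$, and $u''$ is unbounded near $\zeta_0:=(-2+i\pi)/k$. Since $|k|>\pi$, the point $\zeta_0$ belongs to $T$. This is a contradiction.\hfill$\square$

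\medskip
\noindent{\bf Proof of Theorem \ref{main}.} Assume (a), so that $\|\one\|_\Sigma=1$. The Laplace transform of the sum in (c) is $\ell(\lambda)=L((\log\lambda)\one)$. By Theorem \ref{zero}(i), $\ell$ is holomorphic and zero-free on $\C\setminus(-\infty,0]$, and $|\ell(\rho e^{i\theta})|$ is non-decreasing in $\theta\in[0,\pi)$ for each $\rho>0$. Put $g(\lambda):=-\lambda\ell'(\lambda)/\ell(\lambda)$. Then
$$\im g(\rho e^{i\theta})=\frac{\partial}{\partial\theta}\log|\ell(\rho e^{i\theta})|\geq0,\qquad0<\theta<\pi.$$
Moreover, $g\geq0$ on $(0,\infty)$ and $g(0+)=0$. By \cite[Theorem 6.2]{SSV}, a holomorphic function on the cut plane with these three properties has the form
$$g(\lambda)=b\lambda+\int_{(0,\infty)}\frac{\lambda t}{1+\lambda t}\,U(dt),$$
with $b\geq0$ and $U$ a positive measure. Dividing by $\lambda$ and integrating from $0$ gives (\ref{ggc}). So (a) implies (c). Non-negative constants are GGCs, so (c) implies (b).

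Now take $Y_j=1$ and $c_j=e^{x_j}$. Then $L(x+(\log\lambda)\one)$ is the analytic continuation of the Laplace transform of (\ref{sum}). If (b) holds, it has no zero for $|\arg\lambda|<\pi$, by (\ref{ggc}). Theorem \ref{zero}(ii) with $y=\pi\one$ gives $\|\one\|_\Sigma\leq1$, which is (a).

Finally, the Laplace transform of an infinitely divisible law on $[0,\infty)$ has no zero for $|\arg\lambda|<\pi/2$, by the L\'evy--Khintchine formula. If all the sums are infinitely divisible, the choice $y=\frac\pi2\one$ therefore gives $\|\one\|_\Sigma\leq2$. This is the last assertion.\hfill$\square$

\medskip
\noindent{\bf Proof of Corollary \ref{tail}.} By Theorem \ref{main}, $S$ satisfies (\ref{ggc}). The function $\psi(\lambda):=\log E[e^{-\lambda S}]$ is smooth on $[0,\infty)$, because $S$ has moments of all orders. For $n\geq1$,
$$(-1)^{n+1}\psi^{(n+1)}(\lambda)=n!\int\Big(\frac{t}{1+\lambda t}\Big)^{n+1}U(dt)\geq0,$$
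and (\ref{alt}) follows from Taylor's formula.

Let $B:=\lambda(x-S)$, and let $E_\lambda$ be the expectation under $P_\lambda$. Then
$$P(S\leq x)=e^{\lambda x}E[e^{-\lambda S}]\,\Delta,\qquad\Delta:=E_\lambda[e^{-B}1_{\{B\geq0\}}]\in[0,1].$$
For $v\leq5$, this already gives (\ref{saddle}) with a suitable $C$. Assume that $v>5$, and put $p(t):=\lambda t/(1+\lambda t)\in(0,1)$. By (\ref{ggc}),
$$v=\int p^2\,dU,\qquad\varphi(u):=E_\lambda[e^{iuB}]=\exp\left(\int\big(iup-\log(1+iup)\big)\,dU\right).$$
We have $\log(1+u^2p^2)\geq p^2\log(1+u^2)$ by concavity, and $|ia-\log(1+ia)+a^2/2|\leq|a|^3/3$ for real $a$. Consequently,
$$|\varphi(u)|\leq(1+u^2)^{-v/2},\qquad|\varphi(u)-e^{-vu^2/2}|\leq\frac{v|u|^3}{3}(1+u^2)^{-v/2}.$$
Fourier inversion gives $\Delta=\frac1{2\pi}\int_\R\varphi(u)(1+iu)^{-1}du$. Therefore
\begin{align*}
\left|\Delta-\frac1{\sqrt{2\pi v}}\right|&\leq\frac1{2\pi}\int_\R\Big(|u|+\frac{v|u|^3}3\Big)(1+u^2)^{-v/2}\,du\\
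&=\frac{1}{\pi(v-2)}\left(1+\frac{2v}{3(v-4)}\right)\leq\frac3v,
\end{align*}
which proves (\ref{saddle}).\hfill$\square$

\medskip
\noindent{\bf Proof of Corollary \ref{gmc}.} We can write $K(t)=K(\infty)+\int_{(0,\infty)}(u-t)_+K''(du)$, where $K''$ is a positive measure. Let $K_n$ be obtained by restricting this integral to $u>1/n$. Each $K_n$ is finite, continuous, convex and non-increasing on $[0,\infty)$. The kernels $K_n(|s-t|)$ and their successive differences are non-negative and positive semi-definite. By Kahane's construction \cite{Kahane}, the total mass is the almost sure limit of the martingale
$$M_n=\int e^{X_n(t)-K_n(0)/2}\,\nu(dt),$$
where $X_n$ is a centered Gaussian process with covariance $K_n(|s-t|)$.

Each $M_n$ is an $L^2$-limit of finite sums $\sum_jc_je^{X_n(t_j)}$ with $c_j\geq0$. By Example \ref{frost}, the covariance matrix of $(X_n(t_j))_j$ has non-negative entries and satisfies the maximum principle. Adding $\delta\,\Id$, $\delta>0$, preserves both properties and makes the matrix invertible. By Theorem \ref{main}, the perturbed sums are GGCs. Letting $\delta\to0$, refining the sums and letting $n\to\infty$ are all limits in law, so the total mass is a GGC.\hfill$\square$

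\end{document}
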